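\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dQ}{d_{\mathrm{Q}}}
\newcommand{\dN}{d_{\mathrm{NNM}}}

\begin{document}

\title{The optimal dimension of quantum models for sparse data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum models describe users by density matrices and items by measurements. They are known to fit sparse ratings in logarithmic dimension. Here we ask what the \emph{optimal} dimension is, and how much of the saving is owed to quantum theory. Suppose there are $U$ users and each item has at most $N$ ratings. Firstly, we show that at fixed error the worst-case quantum dimension is $\Theta(N+\sqrt{N\ln U})$, against $\Theta(N\ln(U/N))$ for probabilistic models. The quantum dimension grows like $1/\eps$ in the error $\eps$, up to a factor $\sqrt{\ln(1/\eps)}$ in one range of parameters. Secondly, we show that every quantum model whose measurements have rank at most $N$ apart from one outcome can be compressed to dimension $\mathcal{O}((N+\sqrt{N\ln U})/\eps^2)$. This bound is optimal in $N$ and $U$. It does not depend on the number of items, the number of outcomes or the original dimension. Its proof rests on a deviation inequality for the nuclear norm of Gaussian matrices. Finally, we show that for bounded $N$ the largest gap between quantum and probabilistic models is exactly \emph{quadratic}.
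\end{abstract}

\section{Introduction}

A recommender system assigns a representation to each user and each item, and predicts ratings from these representations. Stark~\cite{stark} proposed to take them from quantum theory, so that users are states and items are measurements. Restricting these \emph{quantum models} to diagonal matrices gives their probabilistic counterparts, the \emph{normalized nonnegative models} (NNMs). Two of the arguments in~\cite{stark} concern sparsity: pseudo sparse NNMs can be compressed into quantum models, and sparse datasets can be fitted by quantum models. In both cases the dimension is logarithmic in the size of the input. A footnote asks whether the second statement also holds for NNMs.

These results do not say whether the dimension is optimal, how it depends on the sparsity, or whether non-commutativity plays any role. We therefore ask: \emph{how many users can a $d$-dimensional model hold, if any $N$ of them must remain free to rate an item as they please?} For fixed error, our answer consists of the following three points.

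\begin{itemize}
\item Holding $U$ users takes quantum dimension $\Theta(N+\sqrt{N\ln U})$ (section~\ref{sec:sparse}). In particular, there are $e^{\Omega(d)}$ states in dimension $d$ such that \emph{any} $\Omega(d)$ of them can be told apart from each other, and from all the rest, by one measurement. With the same requirement, an NNM holds only $\mathcal{O}(d)$ users.
\item The same dimension suffices to compress \emph{any} $U$ quantum states while preserving the statistics of \emph{all} measurements of pseudo rank $N$ (section~\ref{sec:compression}). The users can thus be compressed before any item is known.
\item The logarithmic dimension of~\cite{stark} is already achieved by NNMs, which answers the footnote. Quantum models achieve its square root, and no dataset with boundedly many ratings per item exhibits a larger gap (section~\ref{sec:gap}).
\end{itemize}

The paper has three parts. Part~1 fixes definitions and reviews earlier work (sections~\ref{sec:notation} to~\ref{sec:related}). Part~2 states and discusses the results (sections~\ref{sec:compression} to~\ref{sec:gap}). Part~3 concludes (section~\ref{sec:conclusion}). The proofs are in the appendix.

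\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$. Users, items and ratings are labeled by $u\in[U]$, $i\in[I]$ and $z\in[Z]$. For a matrix $A$, the nuclear, Frobenius and operator norms are $\|A\|_1$, $\|A\|_\F$ and $\|A\|$. The identity is $\Id$. A \emph{Gaussian matrix} has independent complex entries with density $\pi^{-1}e^{-|g|^2}$. The letters $c,C$ denote positive universal constants whose values may change from line to line.

\section{Preliminaries}

A $d$-dimensional \emph{quantum model} consists of states $\rho_u$ and measurements $(E_{iz})_z$ on $\CC^d$. That is, $\rho_u\ge0$, $\tr\rho_u=1$, $E_{iz}\ge0$ and $\sum_zE_{iz}=\Id$. User $u$ gives item $i$ the rating $z$ with probability $\tr(\rho_uE_{iz})$. An \emph{NNM} is a quantum model in which all matrices are diagonal.

A measurement $(E_z)_z$ has \emph{pseudo rank} at most $N$ if there is a default outcome $z'$ such that $\sum_{z\ne z'}E_z$ has rank at most $N$. The pseudo-low rank and pseudo sparse models of~\cite{stark} have $N=\mathcal{O}(1)$.

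A \emph{dataset} $R$ specifies ratings $R_{ui}\in[Z]$ on a set $\Gamma\subseteq[U]\times[I]$. It is \emph{$N$-sparse} if no item has more than $N$ ratings. A model \emph{fits $R$ with error $\eps$} if $\tr(\rho_uE_{i,R_{ui}})\ge1-\eps$ for all $(u,i)\in\Gamma$. For given $\eps$, let $\dQ(R)$ and $\dN(R)$ be the least dimensions of a quantum model and an NNM that fit $R$. Their maxima over all $N$-sparse datasets with $U$ users, and with any $I$ and $Z$, are denoted by
\[
 \dQ(U,N,\eps)\quad\text{and}\quad\dN(U,N,\eps).
\]
Both are at most $U$. Our lower bounds hold for the dataset $R^\star$ that has one item for each way in which at most $N$ users can give ratings from $\{1,2\}$.

\section{Related work}\label{sec:related}

{\bf Compression of quantum models.} The two results of~\cite{stark} mentioned above follow from Theorem~3 of Stark and Harrow~\cite{SH}. Starting in dimension $D$, that theorem reaches dimension $\mathcal{O}((N+\ln(JD))/\eps^2)$, where $J=U+IZ$, with error $\mathcal{O}(\eps N)$ per outcome. It applies the same Gaussian matrix to states and measurements. We instead increase the rank of the states, and choose each compressed measurement by convex optimization.

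{\bf Identification.} The case of bounded $N$ is close to identification codes~\cite{AD} and quantum fingerprinting~\cite{BCWW}. The square-root saving from mixed states is due to Winter~\cite{W1,W2}, who obtained it for classical messages and for rank-one tests. Hayden and Penington~\cite{HP} extended it to subspaces: at the level of rates, dimension $\sqrt{ND}$ suffices to recover the states lying in any chosen $N$-dimensional subspace of $\CC^D$. Combining this with random projections suggests dimension $\sqrt{N(N+\ln(UI))}$, which for $R^\star$ is about $N\sqrt{\ln U}$. Reaching the optimum requires removing the dependence on $I$. On the side of lower bounds, $\Omega(\sqrt{\ln U})$ follows from~\cite{W1} and $\Omega(N)$ from Cheng, Hsieh and Yeh~\cite{CHY}. Our lower bound uses the spectral overlap inequality of Nussbaum and Szko{\l}a~\cite{NS}.

{\bf Data structures.} An NNM for sparse data is essentially a membership structure that is queried with one random probe. Buhrman, Miltersen, Radhakrishnan and Venkatesh~\cite{BMRV} built such structures of size $\mathcal{O}(N\ln U/\eps^2)$ from expanders. Our upper bound for NNMs is their construction, and our lower bound for NNMs is a standard packing argument. Quantum queries to a classical table still need size $\Omega(N\ln(U/N))$~\cite{RSV}. Our proof of Theorem~\ref{thm:states} carries expander arguments from~\cite{BMRV,BGIKS} over to subspaces.

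{\bf Dimension reduction.} Preserving the relation between finitely many points and \emph{all} other points is the subject of terminal embeddings. We take the use of the minimax theorem from Mahabadi et al.~\cite{MMMR} and Narayanan and Nelson~\cite{NN}, whose setting corresponds to $N=1$. For a single column, Lemma~\ref{lem:gauss} is known up to the constant~\cite{Sch,LMPV}. A Gaussian min-max theorem for matrix variables appeared recently~\cite{CGMT}; we do not use it.

\section{Optimal compression of quantum models}\label{sec:compression}

Let $\rho_1,\dots,\rho_U$ be states on $\CC^D$. We compress them by
\begin{equation}\label{eq:map}
 \rho_u'=\frac{G(\rho_u\otimes\Id_r)G^*}{\tr\bigl(G(\rho_u\otimes\Id_r)G^*\bigr)},
 \qquad r=\Bigl\lceil\sqrt{\ln(2U)/N}\,\Bigr\rceil,
\end{equation}
where $G$ is a $d\times Dr$ Gaussian matrix.

\begin{theorem}\label{thm:compression}
Let $N\ge1$, $0<\eps<1$ and
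\[
 d\ge\frac{C}{\eps^2}\Bigl(N+\sqrt{N\ln(2U)}\Bigr).
\]
With probability at least $9/10$, the states~\eqref{eq:map} have the following property. For every measurement $(E_z)_z$ on $\CC^D$ of pseudo rank at most $N$ there is a measurement $(E_z')_z$ on $\CC^d$ such that
\[
 \frac12\sum_z\bigl|\tr(\rho_uE_z)-\tr(\rho_u'E_z')\bigr|\le\eps\qquad\text{for all }u\in[U].
\]
\end{theorem}

Applied to orthogonal pure states, Theorem~\ref{thm:compression} yields a model that fits $R^\star$. Hence, by Theorem~\ref{thm:sparse} below, the dependence on $N$ and $U$ cannot be improved by any compression scheme.

The theorem covers infinitely many measurements, and a union bound over them is too costly. By duality, it suffices to show that $G/\sqrt d$ hardly shrinks the nuclear norm on a certain convex set of matrices. The following lemma says that this nuclear norm fluctuates no more than a linear function of a Gaussian matrix does.

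\begin{lemma}\label{lem:gauss}
Let $G$ be a $d\times M$ Gaussian matrix and $n\le\min\{d,M\}$. For $Y\in\CC^{M\times n}$ set $X_Y=\|GY\|_1-\EE\|GY\|_1$. Then, for all $Y,Y'$ and all real $\lambda$,
\begin{align}
 \EE\exp\bigl(\lambda(X_Y-X_{Y'})\bigr)&\le\exp\bigl(\lambda^2\|Y-Y'\|_\F^2/4\bigr),\label{eq:increments}\\
 \EE\|GY\|_1&\ge\sqrt d\,\Bigl(1-\frac n{2d}\Bigr)\|Y\|_1.\label{eq:mean}
\end{align}
\end{lemma}

The right side of~\eqref{eq:increments} does not involve $n$, $d$ or the conditioning of $Y$. The reason is that the square root of a complex Wishart matrix has a log-concave density, whatever its covariance. We prove Lemma~\ref{lem:gauss} and Theorem~\ref{thm:compression} in the appendix.

\section{Fitting sparse data in optimal dimension}\label{sec:sparse}

For sparse data a second construction gives a better dependence on $\eps$. Call states $\sigma_1,\dots,\sigma_U$ \emph{$(N,\eps)$-identifiable} if for every $S\subseteq[U]$ with $|S|\le N$ there is a measurement $\bigl((M_u)_{u\in S},M_\perp\bigr)$ with
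\[
 \tr(\sigma_uM_u)\ge1-\eps\quad(u\in S),\qquad\tr(\sigma_uM_\perp)\ge1-\eps\quad(u\notin S).
\]
Such states fit every $N$-sparse dataset: for an item rated by the users in $S$, we identify the user and output that user's rating.

\begin{theorem}\label{thm:states}
Let $U,N,r\ge1$ and $0<\eps<1$. There are $U$ states of rank $r$ on $\CC^d$ that are $(N,\eps)$-identifiable whenever
\[
 d\ge\frac8\eps\Bigl(2Nr+\frac{\ln(3U)}r\Bigr).
\]
\end{theorem}

For $r=1$ we obtain $\lfloor\frac13e^{\eps d/16}\rfloor$ pure states with $N=\lfloor\eps d/32\rfloor$. Choosing $r=\lceil\sqrt{\ln(3U)/N}\rceil$ gives the upper bound in the next theorem.

\begin{theorem}\label{thm:sparse}
Let $N\ge2$, $0<\eps\le1/10$ and $U\ge N/\eps$. Set $\Lambda=\ln(1/\eps)$ if $N<\ln U<N/\eps^2$, and $\Lambda=1$ otherwise. Then
\[
 \frac c\eps\Bigl(N+\sqrt{\frac{N\ln U}\Lambda}\Bigr)\;\le\;\dQ(U,N,\eps)\;\le\;\frac C\eps\Bigl(N+\sqrt{N\ln U}\Bigr).
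\]
The lower bound already holds for an explicit set of $\mathcal{O}(U^2)$ items of $R^\star$.
\end{theorem}

We note two consequences. Firstly, consider a $D$-dimensional NNM whose items have pseudo rank at most $N$. Take $D$ identifiable states and send the user distribution $(p_j)_j$ to $\sum_jp_j\sigma_j$. For an item, let $S$ be the union of the supports of its non-default outcomes. On identifying $j\in S$ we rate as the NNM does on $j$, and on $\perp$ we output the default. This compresses the NNM to quantum dimension $\mathcal{O}((N+\sqrt{N\ln D})/\eps)$ with total variation error $\eps$, for any number of users and items.

Secondly, $(1,\eps)$-identifiable states are exactly identification codes with both errors at most $\eps$. They fit $R^\star$ for $N=2$. By Theorem~\ref{thm:states} and inequality~\eqref{eq:volume} below, the largest such code on $\CC^d$ has size $\exp(\Theta(\eps^2d^2))$ when $\eps\le1/10$ and $d\ge C/\eps^2$. This sharpens the bounds $\exp(\Omega(\eps^2d^2/\ln^2d))$ and $\exp(\mathcal{O}(d^2))$ from~\cite{W2} and~\cite{W1}.

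\section{Quadratic dimension gap between quantum models and NNMs}\label{sec:gap}

For general datasets, $\dN$ can be exponentially larger than $\dQ$~\cite{stark}. Sparsity rules this out.

\begin{theorem}\label{thm:gap}
Let $N$, $\eps$ and $U$ be as in Theorem~\ref{thm:sparse}.
\begin{itemize}
\item[(a)] $cN\ln(U/N)\le\dN(U,N,\eps)\le C\eps^{-2}N\ln(U/N)$.
\item[(b)] Every $N$-sparse dataset satisfies $\dN(R)\le C\eps^{-2}N\,\dQ(R)^2$.
\item[(c)] If $\ln U\ge N$, then $\dN(R^\star)\ge c\,\eps^2\,\dQ(R^\star)^2$.
\end{itemize}
\end{theorem}

By (a), logarithmic dimension on sparse data is not a quantum effect. By (b) and (c), for fixed $N$ and $\eps$ the largest advantage of quantum models is quadratic. There is also a different advantage when $N\ge\ln U$: the quantum dimension is then $\Theta(N/\eps)$, so the factor $\ln(U/N)$ disappears altogether.

\section{Conclusion}\label{sec:conclusion}

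At fixed error, fitting sparse data and compressing models of low pseudo rank both take quantum dimension $\Theta(N+\sqrt{N\ln U})$. The first term is the room needed to tell $N$ users apart. The second is the dimension at which the $d^2$ parameters of a measurement can record who these users are. An NNM has only $d$ parameters for that purpose.

Our bounds leave two gaps, both in the dependence on $\eps$. We have not removed the factor $\sqrt\Lambda$ from Theorem~\ref{thm:sparse}. For general non-commuting states, we have only shown that the optimal power of $1/\eps$ in Theorem~\ref{thm:compression} lies between $1$ and $2$.

\appendix

\section{Proof of Lemma~\ref{lem:gauss}}

We use two known facts.
\begin{itemize}
\item \emph{Wishart density}~\cite{Goodman}. If $G_0$ is a $d\times n$ Gaussian matrix with $n\le d$, then $G_0^*G_0$ has density proportional to $(\det A)^{d-n}e^{-\tr A}$ on the positive definite matrices.
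\item \emph{Brascamp--Lieb inequality}~\cite{BL}. Suppose a random vector $F$ in a real Euclidean space has density $e^{-\|F\|^2}h(F)$ with $h$ log-concave. Then $\mathrm{Var}\langle a,F\rangle\le\|a\|^2/2$ for all $a$.
\end{itemize}
The second hypothesis is preserved when the density is tilted by $e^{\lambda\langle a,F\rangle}$. So $\ln\EE e^{\lambda\langle a,F\rangle}$ has second derivative at most $\|a\|^2/2$, and
\begin{equation}\label{eq:BL}
 \EE e^{\lambda\langle a,F-\EE F\rangle}\le e^{\lambda^2\|a\|^2/4}.
\end{equation}

Let $Y$ have rank $n$, and write $Y=VH$ with $V^*V=\Id_n$ and $H>0$. Almost surely $S=(Y^*G^*GY)^{1/2}$ is invertible, and $O=GYS^{-1}$ is an isometry. The derivative of $Y\mapsto\|GY\|_1$ in a direction $K$ is $\xi=\re\tr(O^*GK)$. Put $K_\perp=(\Id-VV^*)K$. Since $O^*GV=SH^{-1}$,
\begin{equation}\label{eq:split}
 \xi=\re\tr(SH^{-1}V^*K)+\re\tr(O^*GK_\perp).
\end{equation}
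The matrices $S$ and $O$ are functions of $GV$, which is independent of $GK_\perp$. Conditioned on $GV$, the second term is therefore a centered Gaussian of variance $\|K_\perp\|_\F^2/2$.

For the first term, note that $S^2=H(GV)^*(GV)H$ has density proportional to $(\det A)^{d-n}e^{-\tr(H^{-2}A)}$. The derivative of $S\mapsto S^2$ is the operator $\mathcal{L}_S:X\mapsto SX+XS$ on hermitian matrices. Hence $S$ has density proportional to
\[
 (\det S)^{2(d-n)}\,\det(\mathcal{L}_S)\,\exp\bigl(-\|SH^{-1}\|_\F^2\bigr)
\]
on the convex cone $S>0$. On this cone $\mathcal{L}_S$ is self-adjoint, positive definite and linear in $S$. As $\ln\det$ is concave, both determinant factors are log-concave in $S$. Thus~\eqref{eq:BL} applies to $F=SH^{-1}$, viewed in the real vector space $\{XH^{-1}:X=X^*\}$ with the Frobenius norm. The first term of~\eqref{eq:split} is a linear functional of $F$ of norm at most $\|V^*K\|_\F$. Combining the two terms,
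\begin{equation}\label{eq:xi}
 \EE e^{\lambda(\xi-\EE\xi)}\le e^{\lambda^2(\|V^*K\|_\F^2+\|K_\perp\|_\F^2)/4}=e^{\lambda^2\|K\|_\F^2/4}.
\end{equation}

Now take $K=Y-Y'$ and $Y_t=Y'+tK$. The polynomial $\det(Y_t^*Y_t)$ is nonzero at $t=1$, so $Y_t$ has rank $n$ for all but finitely many $t$. Let $\xi_t$ be the derivative at $Y_t$. Since $t\mapsto\|GY_t\|_1$ is Lipschitz, $X_Y-X_{Y'}=\int_0^1(\xi_t-\EE\xi_t)\,dt$. Jensen's inequality and~\eqref{eq:xi} give~\eqref{eq:increments}.

For~\eqref{eq:mean}, let $A=(GV)^*(GV)/d$. Testing $GY=GVH$ against the isometric polar factor of $GV$ gives $\|GY\|_1\ge\sqrt d\,\tr(A^{1/2}H)$. We have $\EE A=\Id$ and $\EE A^2=(1+n/d)\Id$. Moreover $\sqrt x\ge(3x-x^2)/2$ for $x\ge0$. Hence $\EE A^{1/2}\ge(1-\frac n{2d})\Id$, which proves~\eqref{eq:mean}. Both inequalities extend to all $Y$ by continuity.\qed

\section{Proof of Theorem~\ref{thm:compression}}

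We again use two known facts.
\begin{itemize}
\item \emph{Gaussian concentration.} If $f$ is a function of a Gaussian matrix that is $L$-Lipschitz in the Frobenius norm, then $\EE e^{\lambda(f-\EE f)}\le e^{\lambda^2L^2/4}$.
\item \emph{Talagrand's comparison theorem}~\cite{Talagrand}. Let $(X_t)$ be a separable centered process and $(g_t)$ a centered Gaussian process. If $\EE e^{\lambda(X_s-X_t)}\le\EE e^{\lambda(g_s-g_t)}$ for all $s,t,\lambda$, then $\EE\sup_tX_t\le C\,\EE\sup_tg_t$.
\end{itemize}

By padding with zeros we may assume $D\ge N$. Set $M=Dr$ and $n=Nr$. The choice of $r$ gives
\[
 \ln(2U)/r\le n\le N+\sqrt{N\ln(2U)}.
\]
Let $\Psi_u=r^{-1/2}\sqrt{\rho_u}\otimes\Id_r$, so that $\|\Psi_u\|_\F=1$ and $\|\Psi_u\|\le r^{-1/2}$. Define
\[
 T=\Bigl\{\sum_u\Psi_uA_u^*\;:\;A_u\in\CC^{n\times M},\ \sum_u\|A_u\|_\F\le1\Bigr\}.
\]
This set is compact and convex, contains $0$, and satisfies $\|Y\|_1\le1$ for all $Y\in T$.

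\emph{The good event.} Let $G_1$ be an $n\times M$ Gaussian matrix and $g_Y=\re\tr(G_1Y)$. The right side of~\eqref{eq:increments} equals $\EE e^{\lambda(g_Y-g_{Y'})}$. The function $\|G_1\Psi_u\|_\F$ is $r^{-1/2}$-Lipschitz and has second moment $n$. Therefore
\[
 \EE\sup_{Y\in T}(-X_Y)\le C\,\EE\sup_{Y\in T}g_Y=C\,\EE\max_u\|G_1\Psi_u\|_\F\le C\bigl(\sqrt n+\sqrt{\ln U/r}\bigr)\le C\sqrt n.
\]
Put $\tilde G=G/\sqrt d$ and
\[
 \delta_1=\sup_{Y\in T}\bigl(\|Y\|_1-\|\tilde GY\|_1\bigr)\ge0,\qquad
 \delta_2=\max_u\bigl|\,\|\tilde G\Psi_u\|_\F-1\bigr|.
\]
By~\eqref{eq:mean}, $\EE\delta_1\le n/(2d)+C\sqrt{n/d}$. The function $\|\tilde G\Psi_u\|_\F$ is $(rd)^{-1/2}$-Lipschitz in $G$ and has second moment $1$. So $\EE\delta_2\le C\sqrt{\ln(2U)/(rd)}\le C\sqrt{n/d}$. By Markov's inequality and the assumption on $d$, we have $\delta_1+\delta_2\le\eps/2$ with probability at least $9/10$. Fix such a $G$. Let $\Psi_u'=\tilde G\Psi_u/\|\tilde G\Psi_u\|_\F$. Then $\rho_u'=\Psi_u'\Psi_u'^*$ and $\|\Psi_u'-\tilde G\Psi_u\|_\F\le\delta_2$.

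\emph{Duality.} Let $K\in\CC^{n\times M}$ be any contraction. By the minimax theorem, with $B$ ranging over the contractions in $\CC^{n\times d}$,
\[
 \min_B\max_u\|(K-B\tilde G)\Psi_u\|_\F
 =\min_B\max_{Y\in T}\re\tr\bigl((K-B\tilde G)Y\bigr)
 =\max_{Y\in T}\bigl(\re\tr(KY)-\|\tilde GY\|_1\bigr)\le\delta_1.
\]
So there is a contraction $B$ with
\begin{equation}\label{eq:decoder}
 \|K\Psi_u-B\Psi_u'\|_\F\le\eps/2\qquad\text{for all }u.
\end{equation}

\emph{The measurement.} Let $(E_z)_z$ have default outcome $z'$. Choose an isometry $W:\CC^N\to\CC^D$ whose range contains that of $\sum_{z\ne z'}E_z$. Apply~\eqref{eq:decoder} to $K=W^*\otimes\Id_r$. For $z\ne z'$ set
\[
 F_z=W^*E_zW\otimes\Id_r,\qquad E_z'=B^*F_zB.
\]
Since $\sum_{z\ne z'}F_z\le\Id$, the choice $E'_{z'}=\Id-\sum_{z\ne z'}E_z'$ completes a measurement.

Fix $u$. For $z\ne z'$ let $a_z=\|F_z^{1/2}K\Psi_u\|_\F$ and $b_z=\|F_z^{1/2}B\Psi_u'\|_\F$. Then $a_z^2=\tr(\rho_uE_z)$ and $b_z^2=\tr(\rho_u'E_z')$. By~\eqref{eq:decoder}, $\|a-b\|_2\le\eps/2$. Hence $\sum_{z\ne z'}|a_z^2-b_z^2|\le\|a-b\|_2\|a+b\|_2\le\eps$. The probabilities of $z'$ then also differ by at most $\eps$, and the claim follows.\qed

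\section{Proof of Theorem~\ref{thm:states}}

Let $L_1,\dots,L_U$ be $r$-dimensional subspaces of $\CC^d$, and let $\sigma_u$ be the maximally mixed state on $L_u$. For a list $u_1,\dots,u_t$ of distinct users, let $Q_j$ be the projector onto $L_{u_1}+\dots+L_{u_j}$, with $Q_0=0$. Consider the condition
\begin{equation}\label{eq:expand}
 \sum_{j=1}^t\tr(\sigma_{u_j}Q_{j-1})\le\frac{\eps t}2\qquad\text{for all lists of length }t\le2N.
\end{equation}

\begin{lemma}\label{lem:expand}
If~\eqref{eq:expand} holds, then the states $\sigma_u$ are $(N,\eps)$-identifiable. If they are diagonal, then the measurements can be chosen diagonal.
\end{lemma}

\begin{proof}
Start with a list of the users in $S$, and let $Q$ project onto the sum of the listed subspaces. As long as some unlisted user has $\tr(\sigma_uQ)>\eps$, append that user and update $Q$. After $N$ such steps the sum in~\eqref{eq:expand} would exceed $\eps N\ge\eps t/2$. So the process stops at a set $\bar S\supseteq S$ of size less than $2N$, and $\tr(\sigma_uQ)\le\eps$ for all $u\notin\bar S$.

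Let $x$ be a probability distribution on $\bar S$. List $\bar S$ in order of decreasing $x_u$ and set $M_{u_j}=Q_j-Q_{j-1}$. These projectors sum to $Q$. Summation by parts and~\eqref{eq:expand}, applied to each initial segment, give
\[
 \sum_{u\in\bar S}x_u\bigl(1-\tr(\sigma_uM_u)\bigr)=\sum_jx_{u_j}\tr(\sigma_{u_j}Q_{j-1})\le\eps/2.
\]
By the minimax theorem, there is a single family $M_u\ge0$ with $\sum_{u\in\bar S}M_u=Q$ and $\tr(\sigma_uM_u)\ge1-\eps/2$ for all $u\in\bar S$. Set $M_\perp=\Id-\sum_{u\in S}M_u$. Then $M_\perp\ge M_u$ for $u\in\bar S\setminus S$, and $M_\perp\ge\Id-Q$. This covers all users outside $S$. For diagonal states, replace each measurement operator by its diagonal.
\end{proof}

It remains to satisfy~\eqref{eq:expand}. Choose the $L_u$ independently, each by drawing $r$ orthonormal vectors uniformly, one at a time. Fix a list and reveal its $tr$ vectors in order. Given the past, the next vector $v\in L_{u_j}$ is uniform on the unit sphere of a subspace of dimension $m\ge d-r\ge d/2$. The projector $Q_{j-1}$ is already determined and has rank at most $2Nr$. Write $v=g/\|g\|$ for a Gaussian vector $g$ in that subspace. As $\|g\|$ is independent of $v$ and $\EE\|g\|^2=m$, Jensen's inequality gives
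\[
 \EE\exp\Bigl(\frac d4v^*Q_{j-1}v\Bigr)\le\EE\exp\Bigl(\frac12g^*Q_{j-1}g\Bigr)\le2^{2Nr}.
\]
Multiplying these conditional bounds,
\[
 \EE\exp\Bigl(\frac{dr}4\sum_{j=1}^t\tr(\sigma_{u_j}Q_{j-1})\Bigr)\le2^{2Nr^2t}.
\]
So the list violates~\eqref{eq:expand} with probability at most $\exp\bigl(t(2Nr^2-\eps dr/8)\bigr)\le(3U)^{-t}$. There are at most $U^t$ lists of length $t$, and $\sum_{t\ge1}3^{-t}<1$.\qed

\section{Proof of Theorem~\ref{thm:sparse}}

Only the lower bound remains. Let $(\rho_u)_u$ be the states of a $d$-dimensional model that fits $R^\star$. Testing against $E_{i1}-E_{i2}$ for the appropriate item gives
\begin{equation}\label{eq:signs}
 \Bigl\|\sum_us_u\rho_u\Bigr\|_1\ge(1-2\eps)\sum_u|s_u|
\end{equation}
for every $s\in\{0,\pm1\}^U$ with at most $N$ nonzero entries. Let $n$ be the power of two with $N/4<n\le N/2$. Choose $m=\lfloor U/n\rfloor$ disjoint blocks of $n$ users. Note that $m\ge1/\eps$ and $mn\ge U/2$. We use only the $\mathcal{O}(U^2)$ items that oppose two blocks, oppose two users, or split a block according to a row of an $n\times n$ Hadamard matrix. Set
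\[
 \gamma=\frac1{40},\qquad\tau=\frac{\gamma^4}{5\eps d},\qquad\theta=\gamma^2n\tau\ge\frac{cN}{\eps d}.
\]

\emph{Step 1: blocks occupy small subspaces.} Let $\omega_a$ be the average state of block $a$. Let $P_a(t)$ be its spectral projector for eigenvalues greater than $t$, so that $\omega_a=\int_0^\infty P_a(t)\,dt$. For $a\ne b$ there is $0\le E\le\Id$ with $\tr(\omega_a(\Id-E))+\tr(\omega_bE)\le2\eps$. Any projectors $P,Q$ satisfy $\|PQ\|_\F\le\|P(\Id-E)\|_\F+\|EQ\|_\F$, and hence
\[
 \tr(PQ)\le2\,\tr\bigl(P(\Id-E)\bigr)+2\,\tr(QE).
\]
It follows that $\int_0^\infty\tr(P_a(t)P_b(t))\,dt\le4\eps$. For $a=b$ this integral equals $1$. The average $\bar P(t)=\frac1m\sum_aP_a(t)$ thus satisfies $\int_0^\infty\|\bar P(t)\|_\F^2\,dt\le5\eps$.

The projector $\Pi_a=P_a(\tau)$ has rank at most $1/\tau$. Let $\eta_a=\tr(\omega_a(\Id-\Pi_a))$. Then $\eta_a\le\int_0^\tau\tr P_a(t)\,dt$, so by Cauchy--Schwarz
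\begin{equation}\label{eq:eta}
 \frac1m\sum_a\eta_a\le\sqrt d\int_0^\tau\|\bar P(t)\|_\F\,dt\le\sqrt{5\eps d\tau}=\gamma^2.
\end{equation}

\emph{Step 2: many users have large eigenvalues.} Write $\rho_u=\rho_u^++\rho_u^-$, where $\rho_u^+$ collects the eigenvalues greater than $\theta$. Then $\|\rho_u^-\|_\F^2\le\theta$. Fix a block $a$, and let the following sums run over it. Averaged over the Hadamard rows $s$, the quantity $\|\sum_us_u\rho_u^-\|_\F^2$ equals $\sum_u\|\rho_u^-\|_\F^2\le n\theta$. Choose a row for which it is at most $n\theta$. We have $\|(\Id-\Pi_a)\rho_u\|_1\le\sqrt{\tr(\rho_u(\Id-\Pi_a))}$, so~\eqref{eq:signs} gives
\begin{align*}
 (1-2\eps)n&\le\sum_u\|(\Id-\Pi_a)\rho_u\|_1+\sum_u\tr\rho_u^++\Bigl\|\Pi_a\sum_us_u\rho_u^-\Bigr\|_1\\
 &\le n\sqrt{\eta_a}+\sum_u\tr\rho_u^++\sqrt{n\theta/\tau}.
\end{align*}
The last term equals $\gamma n$. Averaging over the blocks and using~\eqref{eq:eta}, the mean of $\tr\rho_u^+$ over the $mn$ users is at least $1-2\eps-2\gamma\ge3/4$. Hence the set $\mathcal{P}=\{u:\tr\rho_u^+\ge1/2\}$ has at least $mn/2\ge U/4$ elements. In particular $\theta<1$, so
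\begin{equation}\label{eq:first}
 d\ge cN/\eps.
\end{equation}

\emph{Step 3: packing small pieces of the states.} Let $k=\lceil4\eps/\theta\rceil$. For $u\in\mathcal{P}$, the at most $k$ largest nonzero eigenvalues of $\rho_u^+$ sum to at least $\min\{k\theta,1/2\}\ge4\eps$. So there is $A_u\in\CC^{d\times k}$ with $\|A_u\|_\F=1$ and $4\eps A_uA_u^*\le\rho_u$. For distinct $u,v\in\mathcal{P}$, by~\eqref{eq:signs},
\[
 2-4\eps\le\|\rho_u-\rho_v\|_1\le4\eps\|A_uA_u^*-A_vA_v^*\|_1+2(1-4\eps).
\]
Thus $1\le\|A_uA_u^*-A_vA_v^*\|_1\le2\|A_u-A_v\|_\F$. Comparing volumes in $\mathbb{R}^{2dk}$ gives $U/4\le5^{2dk}$, and so
\begin{equation}\label{eq:volume}
 \ln U\le5dk\le C\bigl(d+\eps^2d^2/N\bigr).
\end{equation}
If $\ln U\le N$, the theorem follows from~\eqref{eq:first}. If $\ln U\ge N/\eps^2$, then~\eqref{eq:volume} gives
\[
 d\ge c\min\bigl\{\ln U,\sqrt{N\ln U}/\eps\bigr\}=c\sqrt{N\ln U}/\eps,
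\]
and the theorem follows together with~\eqref{eq:first}.

\emph{Step 4: the intermediate range.} If $\theta\le64\eps$, then $k\le68\eps/\theta$, and $\ln U\le5dk\le C\eps^2d^2/N$. Suppose instead that $\theta>64\eps$. For $u\in\mathcal{P}$ choose a unit vector $\psi_u$ with $\theta\psi_u\psi_u^*\le\rho_u$. As in Step~3, for $u\ne v$,
\[
 2-4\eps\le2\theta\sqrt{1-|\psi_u^*\psi_v|^2}+2(1-\theta)\le2-\theta|\psi_u^*\psi_v|^2.
\]
Hence $|\psi_u^*\psi_v|\le\alpha:=\sqrt{4\eps/\theta}<1/4$. Also $\alpha^2\ge4\eps\ge1/|\mathcal{P}|$.

Alon~\cite{Alon} proved that a real $p\times p$ matrix with unit diagonal and off-diagonal entries of modulus at most $\alpha$, where $p^{-1/2}\le\alpha<1/4$, has rank at least $c\ln p/(\alpha^2\ln(1/\alpha))$. The matrix $(\re\psi_u^*\psi_v)_{u,v\in\mathcal{P}}$ has rank at most $2d$, and $|\mathcal{P}|\ge U/4\ge\sqrt U$. Therefore $\ln U\le C\eps^2d^2\ln(1/\eps)/N$. In both cases, combining with~\eqref{eq:first} completes the proof.\qed

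\section{Proof of Theorem~\ref{thm:gap}}

\emph{Upper bound in (a).} This argument needs only $U\ge N$. Take $r$ groups of $q$ coordinates, where
\[
 r=\Bigl\lceil\frac2\eps\Bigl(2+\ln\frac UN\Bigr)\Bigr\rceil,\qquad q=\Bigl\lceil\frac{4e^2N}\eps\Bigr\rceil.
\]
Let $L_u$ be spanned by one uniformly random coordinate from each group. Then $r$ times the sum in~\eqref{eq:expand} counts the choices that repeat an earlier coordinate. This number does not depend on the order of the list. Given the past, each of the $tr$ choices is a repeat with probability at most $t/q$. By the Chernoff bound, some set of $t\le2N$ users violates~\eqref{eq:expand} with probability at most
\[
 \Bigl(\frac{eU}t\Bigr)^t\Bigl(\frac{2et}{\eps q}\Bigr)^{\eps tr/2}
 \le\Bigl(\frac{eU}t\cdot\frac t{2N}\cdot e^{-\eps r/2}\Bigr)^t\le(2e)^{-t}.
\]
These probabilities sum to less than $1$. Lemma~\ref{lem:expand} gives an NNM of dimension $rq\le C\eps^{-2}N(2+\ln(U/N))$.

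\emph{Lower bound in (a).} Consider a $d$-dimensional NNM that fits $R^\star$. Let $n=\lfloor N/2\rfloor$ and choose $n$ disjoint groups of $q=\lfloor U/n\rfloor\ge U/N\ge10$ users. A word in $[q]^n$ selects one user from each group. A Hamming ball of radius $n/4$ contains at most $2^nq^{n/4}$ words. So a greedy choice gives at least $q^{n/4}$ words with pairwise distances greater than $n/4$. To each word assign the average distribution of its users. By~\eqref{eq:signs}, these averages are $2/5$-separated in the unit ball of $\ell_1^d$. Comparing volumes gives $q^{n/4}\le6^d$, so $\dN(R^\star)\ge cN\ln(U/N)$.

\emph{Part (b).} Take a quantum model of dimension $d=\dQ(R)$. The states on $\CC^d$ can be partitioned into at most $5^{d^2}$ classes of diameter at most $1$ in the nuclear norm. Two users who rate some item differently are at distance at least $2-4\eps>1$. We may therefore merge the users in each class into one. The result is an $N$-sparse dataset with $U'\le5^{d^2}$ users, and any NNM for it gives one for $R$. If $U'<N$, dimension $U'$ suffices. Otherwise the construction above has dimension at most $C\eps^{-2}Nd^2$.

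\emph{Part (c).} If $N\le\ln U$, then $\ln(U/N)\ge\frac12\ln U$. Hence $\dN(R^\star)\ge cN\ln U$, whereas $\dQ(R^\star)^2\le C\eps^{-2}N\ln U$ by Theorem~\ref{thm:sparse}.\qed

\end{document}
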